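# DOUBLY ROBUST MATCHING FROM OUTCOME ORDER WITHOUT IDENTIFYING PROGNOSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must outcome order reveal prognosis in order to produce good causal matches? We show that it need not. Assume bounded mean prognosis, sub-exponential noise with arbitrary dependence on covariates, and the usual identification, transport and overlap conditions, with a donor cap above the treatment odds. Take any regression learner, and let $\varepsilon$ be its error on $n$ numerical outcomes with added Gaussian noise. From only the order of $2n$ historical outcomes and a propensity pilot with error $\delta$, we construct a capped matching of $N$ future patients. Its unadjusted difference in means estimates the average treatment effect on the treated (ATT) with mean squared error (MSE)

$$O\{N^{-1}+(\varepsilon^2+n^{-1})(\delta^2+N^{\gamma-1})\}$$

for any fixed $\gamma\in(0,1/2]$. With a consistent pilot, a product-rate condition and a growing number of donors per patient, it is semiparametrically efficient. In contrast, optimal assignment on any distance learned in advance from order, with a fixed tie rule, has worst-case MSE at least $c\delta^2/\log^4N$. This holds even with linear prognosis and unlimited history. Our construction takes exponential time, and we show that for black-box learners a superpolynomial cost is unavoidable.

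## 1 INTRODUCTION

A matched study is designed before its outcomes are seen, but outcomes from earlier patients can guide the design. Anonymous (2027) asks whether the order of those earlier outcomes is enough. That paper learns a scalar score from comparisons and matches on it. Its guarantee rests on a Gumbel location model, under which comparisons identify mean prognosis up to an affine map.

Without such a model, order may say nothing about which patient has the better mean prognosis. Suppose one patient type always has outcome 1 and another has outcome 0 or 2 with equal probability. Increasing transformations preserve every comparison and can put the two means in either order. It is natural to conclude that matching from order needs restrictions on the shape of the noise.

We show that this conclusion is false. A design does not have to choose an outcome scale, because it can balance the prognoses implied by all increasing scales at once. These form a small family: monotone scales have metric entropy of order $1/t$ at resolution $t$. The difficulty is that the learner may succeed only on the true scale, which the design cannot recognize. We assume nothing about the learner on other scales, and we do not assume that the conditional outcome distribution can be learned.

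There are two main results.

1. **Order attains the doubly robust rate** (Theorem 1 and Corollary 1). Under A1–A4 below, any learner's accuracy on noise-perturbed numerical outcomes transfers to a matching built from order. The bias is bounded by a product of learning errors plus a term of smaller order than $N^{-1/2}$. The supplied order may contain mistakes.
2. **A frozen distance cannot attain it** (Theorem 2). Capped optimal assignment on any distance learned from order improves on the pilot's error by at most a polylogarithmic factor in the worst case.

Thus the obstacle met by rank-learned scores comes from matching on a distance. The order itself carries enough information.

### 1.1 Related work

Prognostic matching goes back to Hansen (2008), with pilot-sample and doubly robust versions by Aikens et al. (2020) and Antonelli et al. (2018). We take the two-cohort setting and the donor cap from Anonymous (2027). That paper's MSE bound is additive in squared score error and contains an oracle matching term whose decay is assumed. Other uses of ordinal outcomes posit a transformation model (Hoff & Basu, 2026) or retain some numerical labels (Xu et al., 2020).

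The closest guarantees concern aggregate balance. Wang & Zubizarreta (2019) obtain efficient matching when both nuisance functions are well approximated by a prespecified basis. Jin & Zubizarreta (2025) obtain efficient weights by balancing features learned from numerical outcomes. Double machine learning also uses numerical outcomes (Chernozhukov et al., 2018), and its product rate is optimal when only nuisance error bounds are known (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025). Our contribution is to reach this rate when the design has no numerical outcomes and the regression function is not identified from its data.

Several tools are borrowed. Running a learner on all candidate labelings appears in Hopkins et al. (2022), and randomizing training labels for robustness in Rosenfeld et al. (2020). We also use exponential weighting (Catoni, 2004), chaining (van der Vaart & Wellner, 1996) and calibration of weights (Deville & Särndal, 1992). Rounding uses the Gram–Schmidt walk (Bansal et al., 2018) with the augmented vectors of Harshaw et al. (2024).

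## 2 OUTCOME ORDER AND FUTURE MATCHING

### 2.1 Cohorts, target and assumptions

History consists of $2n$ iid controls $(\tilde X_i,\tilde Y_i)$ with covariate law $P$. An independent future cohort consists of $N$ iid patients $(X_i,A_i,Y_i)$ with covariate law $Q$, propensity $e$ and odds $w=e/(1-e)$. Its treated and control sets $\mathcal T,\mathcal C$ have sizes $N_1,N_0$. Fix an integer cap $r\ge1$ and positive constants $v,\omega,\kappa$.

- **A1 (identification):** $Y=Y(A)$, $\mathbb E[Y(a)\mid X,A]=m_a(X)$ and $\operatorname{Var}(Y\mid X,A)\le v$.
- **A2 (transport):** $\mathbb E[\tilde Y_i\mid\tilde X_i]=m_0(\tilde X_i)$ and $dQ/dP\le\omega$.
- **A3 (overlap and cap):** $w\le r-\kappa$ and $\mathbb P(A=1)\ge\kappa$.
- **A4 (tails):** $|m_0|\le1$, and $\xi_i=\tilde Y_i-m_0(\tilde X_i)$ satisfies $\mathbb E[\exp|\xi_i|\mid\tilde X_i]\le2$.

The constants in A4 only fix units. Any bounded prognosis with uniformly sub-exponential noise satisfies A4 after rescaling, and the design need not know the rescaling. The cap condition is nearly necessary. If $Q(w>r)>0$ and $m_0=\mathbf 1\{w>r\}$, every capped matching has nonvanishing bias (compare Sävje, 2022).

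A matching gives each treated patient $M$ donors. Let $K_j$ be the number of uses of control $j$, divided by $M$, and require $K_j\le r$. The case $M=1$ is the class of matchings in Anonymous (2027). The estimator and target are

$$\hat\tau=\frac1{N_1}\Big(\sum_{i\in\mathcal T}Y_i-\sum_{j\in\mathcal C}K_jY_j\Big),\qquad \tau_X=\frac1{N_1}\sum_{i\in\mathcal T}\{m_1(X_i)-m_0(X_i)\}.$$

A matching exists on $\Omega=\{1\le N_1\le rN_0\}$, whose complement has exponentially small probability under A3. We write $\mathrm{MSE}=\mathbb E[(\hat\tau-\tau_X)^2\mathbf 1_\Omega]$.

For functions, $\|f\|$ is the $L^2(P)$ norm and $\|f\|_N^2=N^{-1}\sum_{i\le N}f(X_i)^2$. For $y\in\mathbb R^{2n}$, put $|y|^2=(2n)^{-1}\sum_iy_i^2$. The vector of historical outcomes is $\tilde Y$.

### 2.2 Learners and information access

An *order-only design* sees all covariates, the future treatment labels and the following three inputs. It sees no outcome value from either cohort.

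**An order.** A total order $\prec$ on the historical patients is supplied. It may depend on history in any way, and it is independent of the future cohort. Its error is

$$\zeta^2=\mathbb E\min\{|y-\tilde Y|^2:\ y\text{ is nondecreasing along}\prec\}.$$

Sorting with $O(n\log n)$ correct comparisons gives $\zeta=0$, however ties are broken.

**A learner.** A measurable rule $L$ maps $n$ labeled points to a function with values in $[-1,1]$. Write $f_z$ for its output on $(\tilde X_i,z_i)_{i\le n}$. Its benchmark error is

$$\varepsilon^2=\mathbb E\|f_{\tilde Y_{1:n}+W}-m_0\|^2,\qquad W\sim\mathcal N(0,I_n)\text{ independent}.$$

The design cannot compute this fit. Adding $W$ preserves the regression function, so a risk bound for $L$ that holds under general sub-exponential noise also bounds $\varepsilon$.

**A pilot.** A fixed function $\hat w$ with values in $[0,r]$ has error $\delta=\|\hat w-w\|_{L^2(Q)}$. It may be fitted to separate treatment data, or it may be constant.

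The design knows none of $\zeta,\varepsilon,\delta$.

### 2.3 Fits for candidate scales

For a candidate outcome vector $y\in\mathbb R^{2n}$, define

$$\Phi_y=\int f_z\,\mu_y(dz),\qquad \mu_y(dz)\propto\exp\Big\{-\frac12\sum_{i\le n}(z_i-y_i)^2-\frac1{32}\sum_{i>n}\big(y_i-f_z(\tilde X_i)\big)^2\Big\}dz.\tag{1}$$

This perturbs the first half of the candidate labels and weights the resulting fits by their agreement with the second half.

The candidate scales are

$$\mathcal S=\Big\{y\text{ nondecreasing along}\prec:\ \frac1{2n}\sum_iy_i^4\le256\Big\}.$$

Appendix A.2 gives $2^{-\ell}$-nets $\mathcal N_\ell$ of $\mathcal S$ with $\log\#\mathcal N_\ell\le c_02^\ell$, where $c_0$ is absolute. Fix $\gamma\in(0,1/2]$. Let $\ell_0$ and $\ell_1$ be the largest integers with

$$c_02^{\ell_0}\le(\gamma/3)\log N,\qquad 2^{\ell_1}\le N^{2/3}.$$

If $N$ is too small for $0\le\ell_0<\ell_1$, use any matching. Otherwise define the coarse fits and the increments

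$$\mathcal G=\{1\}\cup\{\Phi_y:y\in\mathcal N_{\ell_0}\},\qquad \mathcal D_\ell=\{\Phi_y-\Phi_{y'}:y\in\mathcal N_\ell,\ y'\in\mathcal N_{\ell-1}\}.$$

### 2.4 Future donor selection

The imbalance of control weights $k$ on a function $f$ is

$$I_k(f)=\frac1N\Big\{\sum_{i\in\mathcal T}f(X_i)-\sum_{j\in\mathcal C}k_jf(X_j)\Big\}.$$

Put $a_\ell=2c_02^\ell+4\log N$. Let $\mathcal K$ be the polytope of $k\in[0,r]^{\mathcal C}$ satisfying

$$|I_k(g)|\le(N\log N)^{-1/2}\quad(g\in\mathcal G),\tag{2}$$

$$|I_k(d)|\le6r\|d\|_N\sqrt{a_\ell/N}\quad(d\in\mathcal D_\ell,\ \ell_0<\ell\le\ell_1).\tag{3}$$

Let $\hat k$ be the Euclidean projection of $(\hat w(X_j))_{j\in\mathcal C}$ onto $\mathcal K$. If $\mathcal K$ is empty, keep the pilot weights. Round $\hat k$ to multiples $K_j$ of $1/M$ with sum $N_1$, as specified in Appendix A.4.

Finally, deal the donor uses cyclically to the treated patients. Each patient's donors are distinct when $Mr\le N_1$. Any other allocation of the same donor uses gives the same estimate.

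## 3 FROM REGRESSION ERROR TO MATCHING MSE

### 3.1 Stability under a wrong scale

An arbitrary learner may react badly to a tiny change of labels. The fit (1) does not.

**Proposition 1 (Uniform label stability).** *Under A2 and A4, there is a function $\Gamma\ge0$ of the historical sample with $\mathbb E\Gamma^2\le12\varepsilon^2$ such that*

$$\|\Phi_y-m_0\|\le\Gamma+24\,|y-\tilde Y|\qquad\text{for all }y\in\mathbb R^{2n}.$$

### 3.2 Order-to-matching transfer

Let $B=(N/N_1)I_K(m_0)$ be the conditional bias of $\hat\tau$, and put

$$\mathcal E^2=\varepsilon^2+\zeta^2+n^{-1}.$$

**Theorem 1 (Doubly robust matching from order).** *Assume A1–A4 and fix $\gamma\in(0,1/2]$. There is a constant $C$, depending only on $r,\kappa,\omega,\gamma$, with the following property. For every learner, order and pilot, and all $n,M\ge1$ and $N\ge2$, the design of Section 2 satisfies*

$$\mathbb E[B^2\mathbf 1_\Omega]\le C\Big\{\frac1{N\log N}+\mathcal E^2\big(\delta^2+N^{\gamma-1}\big)\Big\},\tag{4}$$

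$$\mathrm{MSE}\le\frac{2v(1+r)}{\kappa N}+\mathbb E[B^2\mathbf 1_\Omega].$$

The constant does not depend on the covariate space or the learner. Errors in the order, like errors of the learner, are multiplied by the pilot error.

The proof follows the unknown sequence of net points that approximates $\tilde Y$. By Proposition 1, its increment at level $\ell$ has size $O(2^{-\ell})$ until the learning error is reached. Constraint (3) limits that increment's imbalance to $O(2^{-\ell/2}N^{-1/2})$, which is summable. Fits on wrong scales can be poor, but their increments receive proportionately larger tolerances. Weights close to the true odds therefore remain feasible, so the projection stays close to those odds. This yields the product of errors.

**Corollary 1 (Normality and efficiency).** *Fix a future law with $\mathbb EY^2<\infty$. Let $N\to\infty$ under A1–A4 with fixed constants, and suppose $N\mathcal E^2(\delta^2+N^{\gamma-1})\to0$.*

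*(a) Suppose the conditional fourth moments of $Y-m_A(X)$ are bounded and $\operatorname{Var}(Y\mid X,A=1)$ is bounded away from zero. For any $M$, including $M=1$, $(\hat\tau-\tau_X)/s_N\Rightarrow\mathcal N(0,1)$. Here $s_N^2$ is the variance of $\hat\tau$ given the matching and the future $(X,A)$.*

*(b) Suppose $\delta\to0$ and $M\to\infty$. With $\rho=\mathbb P(A=1)$ and $\tau=\mathbb E[Y(1)-Y(0)\mid A=1]$,*

$$\hat\tau-\tau=\frac1{N\rho}\sum_{i\le N}\Big[A_i\{Y_i-m_0(X_i)-\tau\}-(1-A_i)w(X_i)\{Y_i-m_0(X_i)\}\Big]+o_P(N^{-1/2}).$$

*Hence $\hat\tau$ attains the semiparametric efficiency bound of Hahn (1998).*

For example, take an exact order, $n\ge N$ and $\gamma=1/2$. The rate conditions then follow from the familiar requirement $\varepsilon,\delta=o(N^{-1/4})$.

An exact order is also exact for $h(Y)$, for every nondecreasing $h$. The same matching therefore satisfies Theorem 1 on each such scale for which A1–A4 hold, with $\varepsilon$ evaluated on that scale.

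## 4 BOUNDARIES OF THE TRANSFER

### 4.1 Frozen distances

A *frozen-distance rule* chooses any real function $c(x,x')$ from the historical covariates, the order and the pilot. It then selects a donor map $J:\mathcal T\to\mathcal C$ with cap $r$ that minimizes $\sum_ic(X_i,X_{J(i)})$. Among minimizers it takes the lexicographically smallest usage vector $K$. Some restriction on ties is needed, since every matching minimizes $c\equiv0$.

This class contains matching on a RankNet score, on any other rank-learned representation, and jointly on such a representation and the pilot.

**Theorem 2 (Frozen distances lose the product rate).** *Let $N$ be large and $\delta\in(0,1]$. There is a family of models with $\lceil8\log N\rceil$ binary covariates, affine $m_0$, exact order and pilot error at most $\delta$, satisfying A1–A4 with $(v,\omega,\kappa)=(1,2,1/4)$ for every $r\ge1$, such that:*

*(a) for all $n$ and $r$, every frozen-distance rule has worst-case MSE at least $c\,\delta^2/\log^4N$, where $c>0$ is absolute;*

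*(b) for fixed $r$ and $n\ge N\log N$, the design of Section 2 with a linear learner has worst-case MSE $O(1/N)$.*

In an optimal assignment, adding one treated patient adds exactly one donor use. A choice among at most $N$ donors can track only about $\log N$ covariate directions, and the order does not reveal which direction matters. Appendix A.6 turns this observation into a divergence bound.

### 4.2 Optimality and the black-box benchmark

In both propositions below, $N$ is large, $\delta\in(0,1/4]$ and the order is exact. Worst cases range over models on finite covariate spaces that satisfy A1–A4 with the constants of Theorem 2 and have pilot error at most $\delta$.

**Proposition 2 (Magnitudes cannot improve the rate).** *For $\varepsilon\in(0,1/4]$, there are a learner and a pilot for which every estimator, even one that sees all outcomes in both cohorts, has worst-case MSE at least $c(N^{-1}+\varepsilon^2\delta^2)$ over models with learner error at most $\varepsilon$.*

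This is a two-cohort form of the lower bound of Jin & Syrgkanis (2025). Theorem 1 matches it when $n\ge N$ and either $\delta^2\ge N^{\gamma-1}$ or $\varepsilon^2\le N^{-\gamma}$.

**Proposition 3 (Two necessary costs of generality).** *Order-only designs have worst-case MSE at least $c\delta^2$ in each of the following situations.*

*(a) On some family of models, one learner recovers $m_0$ exactly from unperturbed outcomes, yet the bound holds for every order-only design.*

*(b) For large $n$, on some family of models and learners with $\varepsilon^2\le4/n$, the bound holds for every order-only design that accesses $L$ only through at most $\exp\{c(n/\log n)^{1/3}\}$ calls.*

By (a), the perturbation cannot be dropped from the definition of $\varepsilon$. By (b), no black-box design with polynomially many calls satisfies Theorem 1.

## 5 DISCUSSION

Under A1–A4, outcome order supports the product rate and the efficiency bound associated with numerical outcomes. It does so even when it cannot tell which of two patients has the higher mean outcome.

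The result is about information, and we report no experiments. The design has exponentially many constraints, and efficient versions for particular learners would need further work. Its matches balance groups and need not pair similar individuals. It requires overlap in the covariates, whereas a correctly calibrated score can succeed with overlap in prognosis alone. We do not treat heavier-tailed historical noise.

## A PROOFS

### A.1 Label stability

For $|s|\le1$, expanding the exponential and using A4 gives

$$\mathbb E[\exp(s\xi_i)\mid\tilde X_i]\le1+s^2\le\exp(s^2).\tag{5}$$

Put $u_z=f_z-m_0$ and $u_i=u_z(\tilde X_i)$, so $|u_i|\le2$. Let $\Delta^2=2n|y-\tilde Y|^2$, $\pi_y=\mathcal N(y_{1:n},I_n)$ and $\pi=\pi_{\tilde Y}$. Then $\mu_y(dz)=\exp\{-S_y(z)/32\}\pi_y(dz)/Z_y$, where

$$S_y(z)=\sum_{i>n}\{u_i^2-2\xi_iu_i-2(y_i-\tilde Y_i)u_i\}.$$

Since $2|ab|\le a^2/2+2b^2$,

$$S^--2\Delta^2\le S_y\le S^++2\Delta^2,\qquad S^\pm(z)=\sum_{i>n}\{(1\pm\tfrac12)u_i^2-2\xi_iu_i\}.$$

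Jensen's inequality and $\mathrm{KL}(\pi\|\pi_y)\le\Delta^2/2$ give

$$\log Z_y\ge-\tfrac1{32}\textstyle\int S^+d\pi-\tfrac9{16}\Delta^2.$$

Define

$$\Lambda=\int\exp\{n\|u_z\|^2/128-S^-(z)/16\}\,\pi(dz).$$

Cauchy–Schwarz and $\int(d\pi_y/d\pi)^2d\pi\le\exp(\Delta^2)$ give

$$\int\exp\{n\|u_z\|^2/256-S_y/32\}\,d\pi_y\le\exp(9\Delta^2/16)\,\Lambda^{1/2}.$$

Divide by $Z_y$. By Jensen's inequality,

$$\frac n{256}\|\Phi_y-m_0\|^2\le\log\int\exp\{n\|u_z\|^2/256\}\,d\mu_y\le\frac98\Delta^2+\frac12\log\Lambda+\frac1{32}\int S^+d\pi.$$

Thus $\|\Phi_y-m_0\|^2\le576|y-\tilde Y|^2+\Gamma^2$, where

$$\Gamma^2=n^{-1}\Big(128\log\Lambda+8\int S^+d\pi\Big).$$

This quantity does not depend on $y$, and taking $y=\tilde Y$ shows that it is nonnegative.

Condition on the first half of history, which determines $\pi$ and every $f_z$. For $i>n$, (5) gives

$$\mathbb E\exp(-u_i^2/32+\xi_iu_i/8)\le\mathbb E\exp(-u_i^2/64)\le1-\|u_z\|^2/128.$$

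Independence yields $\mathbb E\Lambda\le1$, so $\mathbb E\log\Lambda\le0$. Also $\mathbb E\int S^+d\pi=\frac32n\varepsilon^2$. Hence $\mathbb E\Gamma^2\le12\varepsilon^2$, proving Proposition 1. ∎

### A.2 Nets of candidate scales

Monotone functions with values in $[-b,b]$ have $L^2(\nu)$ metric entropy at most $Cb/s$ at radius $s$, for every probability measure $\nu$ (van der Vaart & Wellner, 1996, Theorem 2.7.5).

Index coordinates by their position $i$ in $\prec$, and let $d_i=\min(i,2n+1-i)$. For $y\in\mathcal S$, monotonicity gives $d_iy_i^4\le256\cdot2n$. For $j\ge1$, consider the block of positions with $2^{-j-1}<d_i/(2n)\le2^{-j}$. It contains at most a fraction $2^{1-j}$ of all positions. On it, $y$ is monotone and bounded by $4\cdot2^{(j+1)/4}$.

Cover each nonempty block at radius $t2^{3j/8}/4$ under its uniform measure. This costs entropy at most $C2^{-j/8}/t$. The product of these covers has squared radius at most $\sum_jt^22^{-j/4}/8\le t^2$ and entropy at most $c_0/t$. ∎

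### A.3 Feasibility near the true odds

In A.3–A.4, constants and the phrase "large $N$" depend only on $r,\kappa,\omega,\gamma$. Put $\eta=N^{(\gamma-1)/2}$ and $D=\#\mathcal G\le2N^{\gamma/3}$. Let $\mathbf g(x)\in[-1,1]^D$ list the functions in $\mathcal G$.

**Lemma 1.** *Let $N$ be large, and condition on history, the order and $X_1,\dots,X_N$. With probability at least $1-N^{-3}$, some $k^*\in\mathcal K$ satisfies $\max_j|k_j^*-w(X_j)|\le r\eta$.*

*Proof.* Subscripts denote evaluation at $X_i$. Write $\langle f,f'\rangle=N^{-1}\sum_if_if_i'$ and $\|f\|_e^2=N^{-1}\sum_ie_if_i^2\le\|f\|_N^2$. Define

$$U_i=A_i-(1-A_i)w_i,\qquad V_i=(1-A_i)w_i-e_i.$$

Each sequence is independent, centered and bounded by $r$. Moreover $\operatorname{Var}U_i=e_i(1+w_i)\le2re_i$. For fixed $f$, the Hoeffding and Bernstein inequalities show that each of the following fails with probability at most $2\exp(-a)$:

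$$|\langle U,f\rangle|\le r\|f\|_N\sqrt{2a/N},\qquad|\langle V,f\rangle|\le r\|f\|_N\sqrt{2a/N},\tag{6}$$

$$|\langle U,f\rangle|\le2r\|f\|_e\sqrt{a/N}+r\|f\|_\infty a/N.\tag{7}$$

*Ridge projection.* Let $\lambda=(\log N)^{-3}$ and $\Sigma=N^{-1}\sum_ie_i\mathbf g_i\mathbf g_i^\top$. Put

$$\Pi f=b_f^\top\mathbf g,\qquad b_f=(\Sigma+\lambda I)^{-1}\langle ef,\mathbf g\rangle.$$

The vector $b_f$ minimizes $\|f-b^\top\mathbf g\|_e^2+\lambda\|b\|_2^2$. Comparison with $b=0$ gives

$$\|\Pi f\|_e\le2\|f\|_N,\qquad\|\Pi f\|_\infty\le\sqrt{D/\lambda}\,\|f\|_N.\tag{8}$$

For $g\in\mathcal G$, comparison with a coordinate vector gives

$$\|g-\Pi g\|_e\le\sqrt\lambda,\qquad\|g-\Pi g\|_\infty\le1+\sqrt D.\tag{9}$$

*Candidate weights.* Set $\theta=(\Sigma+\lambda I)^{-1}\langle U,\mathbf g\rangle$ and $k_j^*=w_j(1+\theta^\top\mathbf g_j)$. Since $(1-A_i)w_i=e_i+V_i$,

$$I_{k^*}(f)=\langle U,f-\Pi f\rangle-\theta^\top\langle V,f\mathbf g\rangle.\tag{10}$$

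*A simultaneous event.* With $a=4\log N$, apply (6) to $\langle U,g\rangle$ and $\langle V,gg'\rangle$, and (7) to $g-\Pi g$, for all $g,g'\in\mathcal G$. With $a=a_\ell$, apply (6) to $\langle U,d\rangle$ and $\langle V,dg\rangle$, and (7) to $\Pi d$, for all $d\in\mathcal D_\ell$ and $g\in\mathcal G$. Because $\#\mathcal D_\ell\le\exp(2c_02^\ell)$, the total failure probability is at most

$$2N^{-4}\{2D+D^2+\ell_1(D+2)\}\le N^{-3}.$$

*Constraints.* On this event, for large $N$,

$$\|\theta\|_1\le rD\lambda^{-1}\sqrt{8\log N/N}\le\eta.$$

Thus $|k_j^*-w_j|\le\eta w_j$, and A3 gives $k_j^*\in[0,r]$. By (9) and (10), each $g\in\mathcal G$ satisfies

$$|I_{k^*}(g)|\le\frac{4r}{\sqrt N\log N}+\frac{4r(1+\sqrt D)\log N}N+r\eta\sqrt{\frac{8\log N}N},$$

which implies (2) for large $N$. By (8) and (10), each $d\in\mathcal D_\ell$ satisfies

$$|I_{k^*}(d)|\le r\|d\|_N\sqrt{a_\ell/N}\,\Big\{\sqrt2+4+\sqrt{Da_\ell/(\lambda N)}+\sqrt2\,\eta\Big\}.$$

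Here $Da_\ell/(\lambda N)\le CN^{-1/6}\log^3N$. The braces are therefore at most 6 for large $N$, proving (3). ∎

Call the event of Lemma 1 $F$. Projection onto a convex set does not increase distance to any point of that set. On $F$, comparison with $k^*$ therefore gives

$$\Big\{N^{-1}\sum_{j\in\mathcal C}(\hat k_j-w_j)^2\Big\}^{1/2}\le\|\hat w-w\|_N+2r\eta.\tag{11}$$

### A.4 Rounding and the transfer theorem

**Rounding.** We use Theorem 1.3 of Bansal et al. (2018, arXiv version). Given vectors $v_j$ of Euclidean norm at most one and $q_j\in[-1,1]$, a randomized algorithm returns signs $\sigma_j$ such that $Z=\sum_j(\sigma_j-q_j)v_j$ satisfies $\mathbb E\exp(b^\top Z)\le\exp(20\|b\|_2^2)$ for all $b$. In particular, $\mathbb E(b^\top Z)^2\le40\|b\|_2^2$.

Write $M\hat k_j=l_j+(1+q_j)/2$ with $l_j\in\{0,\dots,Mr-1\}$ and $q_j\in[-1,1]$. Apply the algorithm to

$$v_j=\big(\mathbf 1_j/\sqrt2,\ \mathbf g(X_j)/\sqrt{2D}\big),$$

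where $\mathbf 1_j$ is a coordinate vector of $\mathbb R^{\mathcal C}$. Set $MK'_j=l_j+(1+\sigma_j)/2$.

For any $f$ and any $g\in\mathcal G$, take $b$ with first block $\sqrt2\,(f-g)(X_j)$, $j\in\mathcal C$, and with second block $\sqrt{2D}$ times the coordinate vector of $g$. Over the rounding randomness,

$$\mathbb E\{I_{K'}(f)-I_{\hat k}(f)\}^2\le20\big(\|f-g\|_N^2/N+D/N^2\big).\tag{12}$$

On $\Omega$, obtain $K$ by only adding, or only removing, donor uses within the cap until $\sum_jK_j=N_1$. Then

$$\sum_j|K_j-K_j'|=N|I_{K'}(1)|,\qquad|I_K(m_0)-I_{K'}(m_0)|\le|I_{K'}(1)|.\tag{13}$$

**Proof of Theorem 1.** Since $|B|\le2$, we may assume that $N$ is large. We may also discard $F^c\cup\{N_1<\kappa N/2\}$, which has probability $O(N^{-3})$. It then suffices to bound $\mathbb E[I_K(m_0)^2\mathbf 1_{\Omega\cap F}]$.

*The chain.* Let $y^\circ$ be the isotonic projection of $\tilde Y$ along $\prec$. It consists of block averages, so its empirical fourth moment is at most that of $\tilde Y$. By A4, $\mathbb E\tilde Y_i^4\le(1+24^{1/4})^4<128$ and $\mathbb E\tilde Y_i^8\le C$. Chebyshev's inequality gives $\mathbb P(y^\circ\notin\mathcal S)\le C/n$.

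Put $t=\Gamma+24|y^\circ-\tilde Y|$ if $y^\circ\in\mathcal S$, and $t=2$ otherwise. Then $\mathbb Et^2\le C\mathcal E^2$. Let $\phi_\ell=\Phi_{y_\ell}$, where $y_\ell$ is a point of $\mathcal N_\ell$ nearest to $y^\circ$. Proposition 1, or the trivial bound 2, gives

$$\|\phi_\ell-m_0\|\le t+24\cdot2^{-\ell}.\tag{14}$$

Let $\ell_*$ be the smallest $\ell\in[\ell_0,\ell_1]$ with $2^{-\ell}\le t$, or $\ell_1$ if there is none. Decompose

$$m_0=\phi_{\ell_0}+\sum_{\ell_0<\ell\le\ell_*}d_\ell+u,\qquad d_\ell=\phi_\ell-\phi_{\ell-1}\in\mathcal D_\ell.$$

Each level in the sum has $t<2^{1-\ell}$. Hence (14) gives

$$\|d_\ell\|\le76\cdot2^{-\ell},\qquad\|u\|\le25t+48N^{-2/3}.$$

All these functions are determined by history and the order. Write $\mathbb E_H$ for expectation given both. By A2, $\mathbb E_H\|f\|_N^2\le\omega\|f\|^2$ for each such function $f$.

*Balanced terms.* By (2), $|I_{\hat k}(\phi_{\ell_0})|\le(N\log N)^{-1/2}$ on $F$. The definition of $\ell_0$ gives $2^{-\ell_0}\le C/\log N$, and $a_\ell\le C2^\ell$ for $\ell>\ell_0$. By (3) and Minkowski's inequality,

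$$\Big[\mathbb E_H\Big\{\mathbf 1_F\sum_\ell I_{\hat k}(d_\ell)\Big\}^2\Big]^{1/2}\le\frac C{\sqrt N}\sum_{\ell>\ell_0}2^{-\ell/2}\le\frac C{\sqrt{N\log N}}.$$

*Remainder.* We have

$$I_{\hat k}(u)=\langle U,u\rangle+N^{-1}\sum_{j\in\mathcal C}(w_j-\hat k_j)u(X_j).$$

The first term has conditional second moment at most $C\|u\|^2/N$. On $F$, (11) bounds the second by $(\|\hat w-w\|_N+2r\eta)\|u\|_N$. Separating equal and unequal patient indices gives

$$\mathbb E_H\big[\|\hat w-w\|_N^2\|u\|_N^2\big]\le\omega\|u\|^2(\delta^2+r^2/N).$$

Combining these bounds, and absorbing $N^{-4/3}$,

$$\mathbb E_H[I_{\hat k}(m_0)^2\mathbf 1_F]\le C\{(N\log N)^{-1}+t^2(\delta^2+N^{\gamma-1})\}.\tag{15}$$

*Rounding error.* Apply (12) with $(f,g)=(m_0,\phi_{\ell_0})$ and with $(f,g)=(1,1)$. By (2), (13) and (14),

$$\mathbb E_H\big[\{I_K(m_0)-I_{\hat k}(m_0)\}^2\mathbf 1_{\Omega\cap F}\big]\le C\Big\{\frac{t^2+(\log N)^{-2}}N+\frac D{N^2}+\frac1{N\log N}\Big\}.$$

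This is at most a constant times the right side of (15). Averaging over history proves (4).

*Variance.* Given the matching and the future $(X,A)$, the error $\hat\tau-\tau_X$ has mean $B$. Its variance is at most $v(N_1+\sum_jK_j^2)/N_1^2\le v(1+r)/N_1$. Finally, $\mathbb E[\mathbf 1_\Omega/N_1]\le2\,\mathbb E(N_1+1)^{-1}\le2/(\kappa N)$. ∎

### A.5 Normality and efficiency

By (4), $B=o_P(N^{-1/2})$. For (a), $\hat\tau-\tau_X-B$ is conditionally a sum of independent centered terms with coefficients at most $r/N_1$, and $s_N^2\ge c/N_1$. Lyapunov's theorem applies.

For (b), start from the identity

$$\hat\tau-\tau=B+\frac1{N_1}\Big[\sum_{i\in\mathcal T}\{Y_i-m_0(X_i)-\tau\}-\sum_{j\in\mathcal C}K_j\{Y_j-m_0(X_j)\}\Big].$$

Equations (2) and (11)–(13), together with $|K_j'-\hat k_j|\le1/M$, give $N^{-1}\sum_j(K_j-w_j)^2\to0$ in probability. Replacing $K_j$ by $w_j$ therefore changes the expression by a conditionally centered term with variance $o_P(1/N)$. Since $N_1/N\to\rho$, the expansion follows. ∎

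### A.6 The frozen-distance lower bound

**Lemma 2 (Assignment exchange).** *Under a frozen-distance rule, deleting one treated patient lowers one coordinate of $K$ by one and leaves the others unchanged.*

*Proof.* This is the standard alternating-path argument. Replace each control by $r$ slots. Give an edge from treated patient $i$ to a slot of control $j$ the cost $(c(X_i,X_j),\mathbf 1_j)\in\mathbb R\times\mathbb Z^{\mathcal C}$, ordered lexicographically. The rule minimizes total cost.

Take the symmetric difference of optimal assignments before and after the deletion. One component is a path from the deleted patient to a slot used only by the first assignment. Exchanging edges on any other component keeps both assignments feasible and changes their costs by opposite amounts. By optimality both changes vanish, including their usage coordinates. Only the final slot of the path contributes to the difference in $K$. ∎

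**The models.** Let $p=\lceil8\log N\rceil$, and let $P$ be uniform on $\{-1,1\}^p$. Given covariates $x$, draw $T$ uniformly from $\{1,\dots,p\}$ and set $R=3T+x_T$. For $j\le p$ and $0<b\le1/(16p)$, put

$$Y(0)=\tfrac14\mathbf 1\{R>3j\}+bR\in[0,\tfrac12],\qquad Y(1)=0.$$

Then

$$m_0(x)=\text{constant}+\frac{x_j}{8p}+\frac bp\sum_lx_l.$$

The outcome is strictly increasing in $R$. With ties broken by index, the observed history has the same law for all $j$ and $b$.

Let $\mathbb P(A=1)=1/4$. Future controls have covariate law $P$. Treated covariates have density $1+\theta^\top x$ relative to $P$, where $\theta\in[-\delta/(2p),\delta/(2p)]^p$, so their mean is $\theta$. Thus $w=(1+\theta^\top x)/3\le1/2$, and the pilot $\hat w\equiv1/3$ has error at most $\delta$. Conditions A1–A4 hold.

**Proof of Theorem 2(a).** Condition on the distance, on treatment labels satisfying $\Omega$, and on control covariates. Their joint law does not depend on $(j,b,\theta)$. Put

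$$S=\sum_{l\in\mathcal C}K_lX_l,\qquad\Psi(\theta)=\mathbb E_\theta S/N_1.$$

Differentiating the product density of the treated covariates gives

$$\operatorname{div}\Psi(\theta)=\frac1{N_1}\sum_{i\in\mathcal T}\mathbb E^{(i)}[X_i^\top S].$$

Under $\mathbb E^{(i)}$, the vector $X_i$ is uniform and the other treated covariates keep their laws.

By Lemma 2, $S=S^{-i}+X_l$ for some control $l$, where $S^{-i}$ does not depend on $X_i$. The sub-Gaussian maximal inequality gives

$$\mathbb E^{(i)}[X_i^\top S]\le\mathbb E^{(i)}\max_{l\in\mathcal C}X_i^\top X_l\le\sqrt{2p\log N}\le p/2.$$

Average $\Psi$ over the conditioning variables given $\Omega$, keeping the same notation. Then $\operatorname{div}\{\theta-\Psi(\theta)\}\ge p/2$ throughout the cube. For some $j$, the derivative $\partial_j\{\theta_j-\Psi_j(\theta)\}$ therefore averages at least $1/2$ over the cube. The cube has side $\delta/p$, so some $\theta$ satisfies

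$$|\theta_j-\Psi_j(\theta)|\ge\delta/(4p).$$

In the model $(j,b,\theta)$,

$$\mathbb E[\hat\tau-\tau_X\mid\Omega]=\frac{\theta_j-\Psi_j(\theta)}{8p}+O(b).$$

Letting $b\downarrow0$ shows that the supremum of the MSE is at least $\mathbb P(\Omega)\,\delta^2/(32p^2)^2$. For large $N$, $\mathbb P(\Omega)\ge1/2$ for every $r$.

**Proof of Theorem 2(b).** Let the learner estimate the coefficients of $1,x_1,\dots,x_p$ by empirical inner products with the labels, and clip the result to $[-1,1]$. These functions are orthonormal, so $\varepsilon^2\le2(p+1)/n=O(1/N)$. Apply Theorem 1. ∎

### A.7 Optimality and black-box limits

**Proof of Proposition 2.** Use $L\equiv0$ and $\hat w\equiv1/3$. The $1/N$ term follows from the two-point bound with $e\equiv1/4$, $Y(0)=0$ and $Y(1)\sim\mathcal N(\pm N^{-1/2},1)$.

For the product term, let $Q$ be uniform on $\{1,\dots,G\}\times\{-1,1\}$. Draw independent uniform signs $\sigma,\varphi_1,\dots,\varphi_G$, and put $\varphi(a,b)=b\varphi_a$. Set

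$$e=\frac{1+\sigma\delta\varphi}4,\qquad m_0=\frac{\varepsilon\varphi}{2(1-e)},\qquad Y(0)\in\{\pm\tfrac14\},\qquad Y(1)=0.$$

Let $P$ be the law of $X$ given $A=0$. Conditions A1–A4 hold, $|m_0|\le\varepsilon$ and $|w-1/3|\le\delta$.

Take $G$ so large that, with probability at least $1/2$, all sampled patients have distinct first coordinates. Given such coordinates, patients are independent after averaging over the $\varphi_a$. Each second coordinate is uniform and independent of $(\varphi(X),A,Y)$. Treatment has probability $1/4$. Control outcomes in both cohorts are symmetric, because $(1-e)m_0$ has mean zero. The data are therefore independent of $\sigma$.

Let $w_\pm$ be the odds of $(1\pm\delta)/4$. On the same event and on $\Omega$,

$$\mathbb E[\tau_X\mid\text{data},\sigma]=-4\,\mathbb E_Q[e\,m_0]=-\sigma\varepsilon(w_+-w_-).$$

Since $w_+-w_-\ge\delta/2$, every estimator has conditional Bayes risk at least $\varepsilon^2\delta^2/4$. ∎

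**Proof of Proposition 3(a).** Use the preceding models with $1/4$ in place of $\varepsilon$. Multiply all outcomes by a number $\alpha\in[1/2,1]$ that encodes $(\sigma,\varphi)$ injectively. A learner can read $\alpha$, and hence $m_0$, from one exact outcome. An order-only design is unchanged, and its error is multiplied by $\alpha$. Its Bayes risk remains at least $c\delta^2$.

**Proof of Proposition 3(b).** Start again from the models of Proposition 2 with $1/4$ in place of $\varepsilon$. Add an independent covariate $T$, uniform on $\{1,\dots,q\}$. Add $(T+s_T/4)/(8q)$ to $Y(0)$, where $s$ is uniform on $\{-1,1\}^q$. The order does not depend on $s$.

For any input dataset, decode $s_t$ as the sign of the mean label in group $T=t$ minus $t/(8q)$, with a fixed default for empty groups. The learner attached to $(\sigma,\varphi,s)$ returns $m_0$ if the decoded vector equals $s$, and returns zero otherwise. On Gaussian-perturbed historical outcomes, binomial and sub-Gaussian tail bounds give decoding error probability at most $2q\exp(-c'n/q^3)$. With $q=\lfloor c''(n/\log n)^{1/3}\rfloor$ and $c''$ small, this is at most $1/n$. Hence the learner's squared error is at most $4/n$.

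Suppose the design makes at most $2^{q-1}$ calls, and run it against the learner that always returns zero. Its queries are then independent of $s$. Given the original data, the new covariates and the design's random seed, with probability at least $1/2$ no query decodes to $s$. On that event the actual run agrees with this one.

Both the event and the resulting estimate are functions of those conditioning variables and $s$. When first coordinates are distinct, all of these are jointly independent of $\sigma$. The conditional risk bound from Proposition 2 therefore applies and gives MSE at least $c\delta^2$. ∎
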